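\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\GIC}{\mathsf{GIC}}
\newcommand{\GICC}{\mathsf{GICC}}
\newcommand{\MAIS}{\mathsf{MAIS}}
\newcommand{\VI}{V_{\mathrm{I}}}
\newcommand{\wI}{w_{\mathrm{I}}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Exact Rates for a Class of Interlinked Cycles:\\ Two Outer Cycles Encode Every Unicast Index Coding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized interlinked cycle ($\GIC$) with $N$ vertices, $K$ of them inner, has optimal broadcast rate $N-K+1$ if it has no outer cycle, i.e., no cycle of non-inner vertices. We determine the optimal rate for a class of $\GIC$ structures that do have outer cycles. For every digraph $G$ and all integers $k\geq1$ and $M\geq2$, the class contains a structure with exactly $M$ outer cycles, disjoint and of length two, whose optimal rate over all codes is $N-K+2-M+\min\{1,\beta(G)/k\}$. Here $\beta(G)$ is the optimal rate of $G$. We obtain this rate by a two-stage extension of the $\GIC$ cover scheme, and prove a matching converse that exceeds the acyclic-subgraph bound. It follows that, with $M\geq2$ disjoint outer cycles, the optimal rate minus $N-K$ takes every rational value in $(2-M,1]$. Combined with known results on general digraphs, the formula also shows that two outer cycles suffice to make linear codes suboptimal, and to make the optimality of the length $N-K+1$ undecidable.
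\end{abstract}
\begin{IEEEkeywords}
Index coding, optimal broadcast rate, interlinked cycles, outer cycles, non-linear codes.
\end{IEEEkeywords}

\section{Introduction}
In unicast index coding \cite{birk}, one sender serves several receivers over a noiseless broadcast channel. Every receiver wants its own message and already holds some of the others. The side information is recorded by a digraph $D$, and the goal is to find the optimal broadcast rate $\beta(D)$. The basic lower bound is $\MAIS(D)$, the largest order of an acyclic induced sub-digraph \cite{baryossef}.

Thapa, Ong, and Johnson \cite{gicc} introduced generalized interlinked cycles ($\GIC$s), which include cliques and cycles, together with a cover scheme ($\GICC$) that spends $N-K+1$ symbols on a structure with $N$ vertices and $K$ inner vertices. Their optimality theorem \cite[Theorem~4]{gicc} treats two cases. In Case~1 there is no outer cycle. In Case~2 there are $M$ disjoint outer cycles, and the inner vertices can be divided among $M+1$ disjoint structures of Case~1 that avoid these cycles. They conjectured optimality for every $\GIC$ structure.

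Outer cycles have since proved to be the difficulty. The original decoder can fail in their presence \cite{bharadwaj1}, and the corrected journal version \cite{journal} excludes them. Bharadwaj and Rajan \cite{bharadwaj2} gave a modified code of length $N-K+1$ that allows them. Vaddi and Rajan settled the case of one outer cycle \cite{vaddi1}, disproved the conjecture \cite{vaddi2}, and extended Case~1 to overlapping structures \cite{oic}. Sasi and Rajan \cite{sasi} found the optimal length $N-K+2-\nu$ for certain structures with interlocked outer cycles, where $\nu$ is the largest number of disjoint outer cycles. Each of these optimal lengths is an integer and is achieved by a scalar linear code.

\subsection{Our Contributions}
We first add a second coding stage to the $\GICC$ scheme (Theorem~\ref{th:scheme}). Our main result (Theorem~\ref{th:main}) is that the extended scheme is optimal for a class of Case~2 structures $D(G,k,M)$, where $G$ is an arbitrary digraph and $M\geq2$ is the number of outer cycles. For two outer cycles it reads
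\[
\beta(D)=N-K+\min\{1,\beta(G)/k\},
\]
although $\MAIS(D)=N-K$ whenever $k\geq2$. The main work is in the construction and the converse.

When $\beta(G)\geq k\geq2$, this proves the $\GICC$ scheme optimal on structures that the $\MAIS$ bound cannot handle. When $\beta(G)<k$, it gives an optimal rate that is not an integer, so Case~2 of \cite[Theorem~4]{gicc} is false as stated. We give a valid form of that theorem for any number of disjoint outer cycles (Theorem~\ref{th:split}). Using a recent undecidability theorem \cite{undec}, we also show that no decidable condition characterizes the structures for which $N-K+1$ is optimal, even among those with two outer cycles of length two.

\section{Definitions}
Write $[n]=\{1,\dots,n\}$. Digraphs are finite and have no loops, and ``disjoint'' means vertex-disjoint. Vertex $i$ of $D$ wants $x_i$ and knows $x_j$ for every $j$ in its out-neighborhood $N_D^+(i)$. For a vertex set $X$, let $x_X=(x_i)_{i\in X}$.

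\begin{definition}[Index code and rate]
An index code of rate $\ell$ for $t$-bit messages is a function $W$ of the messages, $\ell t$ bits long, such that every $x_i$ is a function of $W$ and $x_{N_D^+(i)}$. The least rate is $\beta_t(D)$, and $\beta(D)=\inf_t\beta_t(D)$. In a \emph{linear} code over a finite field $\FF$, the messages lie in $\FF^t$ and $W\in\FF^{\ell t}$ is a linear function of them. The infimum of the rates of these codes, over all $t$, is $\beta_\FF(D)$.
\end{definition}

We have $\MAIS(D)\leq\beta(D)\leq\beta_t(D)$ \cite{baryossef}.

\begin{definition}[$\GIC$ structure \cite{gicc}]
Let $\VI$ be a set of $K$ vertices of a digraph, called \emph{inner}. A \emph{P-path} joins two distinct inner vertices and contains no other inner vertex. An \emph{I-cycle} is a cycle with exactly one inner vertex, and an \emph{outer cycle} is a cycle with none. The digraph is a $K$-$\GIC$ structure if
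\begin{enumerate}
\item it has no I-cycle,
\item each ordered pair of distinct inner vertices is joined by exactly one P-path, and
\item it is a union of directed trees $T_i$, $i\in\VI$, where $T_i$ has root $i$ and leaf set $\VI\setminus\{i\}$.
\end{enumerate}
We call it \emph{basic} if it has no outer cycle.
\end{definition}

A single vertex is a basic structure with $K=1$, and a cycle is one with $K=2$. When we say that a structure has $M$ disjoint outer cycles, we mean that it has no other outer cycle.

\begin{definition}[Cover and split]
A \emph{cover} of a digraph is a family of disjoint basic structures in it that together contain all its vertices. Its \emph{length} is $\sum_F(N_F-K_F+1)$, where the member $F$ has $N_F$ vertices, $K_F$ of them inner.

Consider a $\GIC$ structure with $M$ disjoint outer cycles. An \emph{$m$-split} is a family of $m$ disjoint basic structures in it that avoid the outer cycles and whose inner sets partition $\VI$.
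\end{definition}

Thus Case~2 asks for an $(M+1)$-split. An $m$-split becomes a cover when we add the outer cycles and, as single vertices, everything left over. The split saves $K-m$ symbols and the cycles save $M$, so this cover has length
\begin{equation}\label{eq:splitlength}
N-K-M+m.
\end{equation}

\section{The Structures and Code Construction}
\subsection{Description of the structure $D(G,k,M)$}
Fix a digraph $G$ on $[n]$, $n\geq1$, and integers $k\geq1$ and $M\geq2$. There are three kinds of inner vertices.
\begin{enumerate}
\item For each $\alpha=(s,v)\in\{0,1\}\times[n]$ there is a \emph{chain}
\[
U^\alpha=\{p^\alpha,q^\alpha,y_0^\alpha,y_1^\alpha,\dots,y_{2k+1}^\alpha\}.
\]
Its \emph{side} is $s$, and its \emph{terminals} are $p^\alpha,q^\alpha,y_0^\alpha,y_{2k+1}^\alpha$.
\item For each $s\in\{0,1\}$ and $j\in[2k]$ there is a vertex $z_j^s$. We call $L_j^s=\{y_j^{s,v}:v\in[n]\}\cup\{z_j^s\}$ a \emph{layer} of side $s$.
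\item For each $c\in[M]$ there are vertices $a_c,a_c',b_c,b_c'$.
\end{enumerate}
With $\alpha$ ranging over all chains, put
\begin{align*}
A_1&=\{a_1,a_1'\}\cup\{p^\alpha\}_\alpha,& B_1&=\{b_1,b_1'\}\cup\{q^\alpha\}_\alpha,\\
A_2&=\{a_2,a_2'\}\cup\{y_0^\alpha\}_\alpha,& B_2&=\{b_2,b_2'\}\cup\{y_{2k+1}^\alpha\}_\alpha.
\end{align*}
For $c\geq3$, put $A_c=\{a_c,a_c'\}$ and $B_c=\{b_c,b_c'\}$. The non-inner vertices and their arcs are as follows.
\begin{enumerate}
\item For $c\in[M]$, vertices $u_c,u_c'$ form a cycle of length two. There are arcs $a_c'\to u_c'\to b_c'$, arcs from all of $A_c\setminus\{a_c'\}$ to $u_c$, and arcs from $u_c$ to all of $B_c\setminus\{b_c'\}$.
\item For $\alpha=(s,v)$ and $0\leq j\leq2k$, vertex $\rho_j^\alpha$ has out-neighbors $y_j^\alpha,y_{j+1}^\alpha$. It receives arcs from $p^\alpha,q^\alpha$ if $j$ is even, and from $y_0^\alpha,y_{2k+1}^\alpha$ if $j$ is odd. If $j\geq1$, it also receives arcs from $z_j^s$ and from each $y_j^{s,v'}$ with $v'\neq v$ and $v\notin N_G^+(v')$.
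\item For $s\in\{0,1\}$ and odd $j\in[2k]$, vertex $\kappa_j^s$ has out-neighborhood $L_j^s\cup L_{j+1}^s$. It receives arcs from all terminals of side $1-s$.
\item For $s\in\{0,1\}$ and odd $j\in[2k]$, vertex $\lambda_j^s$ has out-neighborhood $L_j^s$. It receives arcs from all of $L_{j+1}^s$.
\end{enumerate}
We call the vertices $\rho,\kappa,\lambda$ \emph{relays}. Finally, add an arc $i\to i'$ for each ordered pair of distinct inner vertices not yet joined by a P-path. The result is $D(G,k,M)$, with
\begin{equation}\label{eq:size}
\begin{split}
K&=2n(2k+4)+4k+4M,\\
N-K&=2n(2k+1)+4k+2M.
\end{split}
\end{equation}

\begin{proposition}\label{pr:gic}
$D(G,k,M)$ is a $K$-$\GIC$ structure whose outer cycles are the $M$ cycles $\langle u_c,u_c',u_c\rangle$.
\end{proposition}
\begin{IEEEproof}
The only arcs between non-inner vertices are those of these cycles. Cycle $c$ carries exactly one P-path for each pair in $A_c\times B_c$. We list the sets that an inner vertex reaches through its non-inner out-neighbors.
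\begin{itemize}
\item A vertex of $A_c$ reaches $B_c$.
\item A terminal reaches the sets $L_j\cup L_{j+1}$, $j$ odd, of the opposite side.
\item The vertices $p^\alpha,q^\alpha$ reach the pairs $\{y_j^\alpha,y_{j+1}^\alpha\}$ with $j$ even, and $y_0^\alpha,y_{2k+1}^\alpha$ reach those with $j$ odd.
\item The vertex $z_j^s$ reaches every pair $\{y_j^{s,v},y_{j+1}^{s,v}\}$, and $y_j^{s,v'}$ reaches some of these pairs with $v\neq v'$. If $j$ is even, both also reach $L_{j-1}^s$.
\end{itemize}
For each inner vertex $i$, the listed sets are pairwise disjoint and omit $i$. Hence there is no I-cycle, and after the final step each P-path exists and is unique. The P-paths from $i$ form a tree. Every arc at a relay lies on a P-path, since each relay has an in-neighbor and an out-neighbor. The arcs at $u_c$ and $u_c'$ lie on the P-paths from $A_c$ to $B_c$. So the digraph is the union of these trees.
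\end{IEEEproof}

For odd $i\in[2k]$, let $X_i$ be the set of the $2n$ vertices $y_i^\alpha$, and define
\begin{align*}
E_i^-&=\textstyle\bigcup_cA_c\ \cup\ \bigcup_{s,\,j<i}L_j^s,\\
E_i^+&=\textstyle\bigcup_cB_c\ \cup\ \bigcup_{s,\,j>i}L_j^s\ \cup\ \{z_i^0,z_i^1\}.
\end{align*}

\begin{proposition}\label{pr:splits}
Each of the following partitions of $\VI$ gives the inner sets of a split of $D(G,k,M)$:
\begin{enumerate}
\item[(a)] $B_1,\dots,B_M$, and the set of all other inner vertices;
\item[(b)] $B_2$, $\bigcup_{c\neq2}B_c$, and the set of all other inner vertices;
\item[(c)] $E_i^-$, $E_i^+$, and the single vertices of $X_i$, for any odd $i\in[2k]$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Take each part together with the P-paths between its vertices. No part meets both $A_c$ and $B_c$, so these paths avoid the outer cycles and form a basic structure. It uses a relay only if the part contains both an in-neighbor and an out-neighbor of that relay. We must check that no relay is used twice.

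In (a) and (b), the only relays with an out-neighbor in $\bigcup_cB_c$ are the $\rho_{2k}^\alpha$. That out-neighbor is in $B_2$, and no in-neighbor of $\rho_{2k}^\alpha$ is in $B_2$. So only the last part uses relays.

In (c), single vertices use no relay, and no relay has out-neighbors in both $E_i^-$ and $E_i^+$. For $\rho_j^\alpha$ this would require $j<i<j+1$. For $\kappa_j^s$ and $\lambda_j^s$, both $j$ and $i$ are odd, so the out-neighbors all lie in $E_i^-$ if $j<i$, and none does if $j\geq i$.
\end{IEEEproof}

\subsection{Code construction}
The code of \cite{gicc} for a basic structure $F$ consists of an \emph{inner symbol} $\wI$, the sum of the inner messages, and of
\begin{equation}\label{eq:wj}
w_j=x_j-\sum_{j'\in N_F^+(j)}x_{j'}
\end{equation}
for every non-inner $j$. For binary messages, both addition and subtraction are XOR.

We recall why this works. A non-inner vertex $j$ needs only $w_j$. An inner vertex $i$ starts from $\sum_{j\in N_F^+(i)}x_j$, which it knows, and repeatedly uses \eqref{eq:wj} to replace non-inner messages. This terminates because there is no outer cycle. Each other inner message then occurs once, for its unique P-path from $i$, and $x_i$ does not occur, because there is no I-cycle. So $i$ obtains $\wI-x_i$ from the $w_j$. Note that only the inner vertices of $F$ need $\wI$.

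\begin{definition}[Two-stage $\GICC$ scheme]
Choose $k$ covers of a digraph $D$, and select some of their members, treating members of different covers as distinct. The \emph{link digraph} $Q$ has the selected members as vertices. It has an arc $F\to F'$ if $D$ has an arc from every inner vertex of $F$ to every inner vertex of $F'$.

Cut each message into $k$ equal pieces, and code the $i$th pieces with the $i$th cover. Send all resulting symbols except the inner symbols of the selected members. Encode these with an index code for $Q$.
\end{definition}

\begin{remark}
The scheme combines two known ideas. Time-sharing among interlinked cycles appears in \cite{journal}. Coding a group of vertices as one vertex appears in the extended scheme of \cite{journal} and in lexicographic products \cite{lex}.
\end{remark}

\section{Results}
We begin with the rate of the scheme.

\begin{theorem}\label{th:scheme}
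For any digraph $D$, any covers of lengths $\ell_1,\dots,\ell_k$, and any selection with link digraph $Q$,
\[
\beta(D)\leq\frac1k\Bigl(\sum_{i=1}^k\ell_i-|V(Q)|+\beta(Q)\Bigr).
\]
The same holds with $\beta_\FF$ in place of $\beta$.
\end{theorem}
\begin{IEEEproof}
Take a code of rate $\ell_Q$ for $Q$, and let the pieces have its message length. An inner vertex of a selected member $F$ can compute the inner symbols of all out-neighbors of $F$ in $Q$. It therefore decodes the inner symbol of $F$. Now every vertex has the symbols it needs in every cover. The rate is $(\sum_i\ell_i-|V(Q)|+\ell_Q)/k$, and the code is linear if the code for $Q$ is. Take the infimum over $\ell_Q$.
\end{IEEEproof}

With one cover and nothing selected, this is \cite[Theorem~1]{gicc} for basic structures.

\subsection{The two-stage scheme is optimal for $D(G,k,M)$}
The next lemma turns entropy estimates into index codes. It is a weighted form of the known passage from recoverable sets of message tuples to index codes, by covering with translates \cite{alon,mazumdar}.

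\begin{lemma}\label{le:extract}
Let $G$ be a digraph on $[n]$. Let $\xi=(\xi_1,\dots,\xi_n)$ and $\Phi$ be finitely valued random variables such that each $\xi_v$ is a function of $\Phi$ and $(\xi_{v'})_{v'\in N_G^+(v)}$. If $d>0$ and $d_v\geq\max\{d,H(\xi_v\mid\Phi)\}$ for all $v$, then
\begin{equation}\label{eq:extract}
\beta(G)\leq\frac1d\Bigl(\sum_vd_v-H(\xi\mid\Phi)\Bigr).
\end{equation}
Suppose also that $\xi$ and $\Phi$ are linear functions of a uniform vector over $\FF$, that entropies are taken to base $|\FF|$, and that $d$ and all $d_v$ are integers. Then $G$ has a linear code over $\FF$ whose rate is the right side of \eqref{eq:extract}.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:extract}.
\end{IEEEproof}

\begin{proposition}\label{pr:converse}
If $D(G,k,M)$ has an index code of rate $N-K+2-M+\varepsilon$ with $\varepsilon<1$, then $\beta(G)\leq k\varepsilon$. If the code is linear over $\FF$, then $G$ has a linear code over $\FF$ of rate at most $k\varepsilon$.
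\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:converse}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $G$ be a digraph with $n\geq1$ vertices, and let $k\geq1$ and $M\geq2$. Then $D=D(G,k,M)$ is a $\GIC$ structure of Case~2 with $O(nk+M)$ vertices and $M$ disjoint outer cycles of length two, and
\begin{equation}\label{eq:main}
\beta(D)=N-K+2-M+\min\Bigl\{1,\frac{\beta(G)}{k}\Bigr\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] for each finite field $\FF$, \eqref{eq:main} holds with $\beta_\FF$ on both sides;
\item[(ii)] if $\beta(G)\geq k$, the scalar code of a single cover is optimal, and $\beta_t(D)=\beta(D)$ for all $t$;
\item[(iii)] if $k\geq2$, then $\MAIS(D)=N-K+2-M$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The description of $D$ follows from \eqref{eq:size} and Propositions~\ref{pr:gic} and~\ref{pr:splits}(a). Put $\ell_0=N-K+2-M$. Proposition~\ref{pr:converse} gives the lower bound in \eqref{eq:main}, for $\beta$ and for $\beta_\FF$.

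By \eqref{eq:splitlength}, split (b) gives a cover of length $\ell_0+1$. For the other upper bound, use the $k$ splits of type (c). Each gives a cover of length $\ell_0+2n$. In the cover for $i$, select the $2n$ single vertices of $X_i$. The link digraph $Q$ is then the sub-digraph of $D$ induced by the sets $X_i$ with $i$ odd.

For odd $i$, the only inner vertices other than itself to which $y_i^{s,v}$ has no arc are $y_i^{s,v'}$ and $y_{i+1}^{s,v'}$ with $v'\notin N_G^+(v)\cup\{v\}$. Thus $Q$ consists of $2k$ copies of $G$, one for each $(s,i)$, with all arcs between different copies. Encode every copy with the same code for $G$, and send the sum of the codewords. A receiver can subtract the codewords of the other copies. So $\beta(Q)\leq\beta(G)$, and likewise for $\beta_\FF$. Theorem~\ref{th:scheme} gives $\beta(D)\leq\ell_0+\beta(G)/k$ and its linear counterpart. This proves \eqref{eq:main}, (i), and (ii).

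For (iii), each vertex of $X_1$ forms a cycle with each vertex of $X_3$. An acyclic set therefore avoids $X_i$ for $i=1$ or $i=3$. By split (c), $D-X_i$ has a cover of length $\ell_0$, so the set has at most $\ell_0$ vertices. On the other hand, $a_1$, $b_1$, and the non-inner vertices other than $u_1,\dots,u_M$ form an acyclic set of size $\ell_0$, because the P-path from $a_1$ to $b_1$ contains $u_1$.
\end{IEEEproof}

\subsection{A valid optimality condition for disjoint outer cycles}
The proof of Case~2 in \cite{gicc} deletes one vertex from each outer cycle and all but one inner vertex from each member of the split. It then takes the rest to be acyclic. However, a cycle may survive by passing through several members. The next theorem accounts for such cycles.

Let $Z$ consist of one vertex from each outer cycle, and let $\emptyset\neq S\subseteq\VI$. Define $P(S,Z)$ to be the digraph on $S$ that has an arc $i\to j$ whenever the P-path from $i$ to $j$ avoids $Z$.

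\begin{theorem}\label{th:split}
Let $D$ be any $K$-$\GIC$ structure with $N$ vertices and $M\geq0$ disjoint outer cycles. For every choice of $S$ and $Z$,
\begin{equation}\label{eq:lower}
\beta(D)\geq N-K-M+\beta(P(S,Z)).
\end{equation}
If $D$ has an $m$-split whose members have link digraph $Q$, then
\begin{equation}\label{eq:upper}
\beta(D)\leq N-K-M+\beta(Q).
\end{equation}
In particular, if $D$ has an $m$-split and some $P(S,Z)$ with $|S|=m$ is acyclic, then $\beta_t(D)=\beta(D)=N-K-M+m$ for all $t$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:scheme} and \eqref{eq:splitlength} give \eqref{eq:upper}. For \eqref{eq:lower}, take a code $W$ of rate $\ell$ with independent uniform $t$-bit messages, and put $\Phi=(W,x_Z,x_{\VI\setminus S})$.

The non-inner vertices outside $Z$ induce an acyclic digraph. By composing their decoders, we see that $\Phi$ and $x_S$ determine all messages. Hence
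\[
H(x_S\mid\Phi)\geq t\,(N-\ell-M-K+|S|).
\]
The same composition expresses $x_i$, for $i\in S$, through $\Phi$ and the messages of the out-neighbors of $i$ in $P(S,Z)$. The message $x_i$ itself is not needed, since there is no I-cycle. Lemma~\ref{le:extract}, with $d=d_v=t$, gives $\beta(P(S,Z))\leq\ell-(N-K-M)$.

The last claim follows from \eqref{eq:splitlength} and \eqref{eq:lower}, since an acyclic digraph on $m$ vertices has rate $m$.
\end{IEEEproof}

Case~1 is the instance $M=0$, $m=1$. Taking $m=M+1$ gives Case~2 under the added acyclicity condition.

If $M\geq1$, let $S$ be the two ends of a P-path that meets $Z$. Then $P(S,Z)$ is acyclic. Also, structures with outer cycles have a code of length $N-K+1$ \cite[Theorem~1]{bharadwaj2}. Hence, with $M\geq1$ disjoint outer cycles,
\begin{equation}\label{eq:window}
2-M\leq\beta(D)-(N-K)\leq1.
\end{equation}

\subsection{Every intermediate rational rate occurs}
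\begin{corollary}\label{co:spectrum}
For every $M\geq2$ and every rational $\theta\in(2-M,1]$, there is a $\GIC$ structure of Case~2 with $M$ disjoint outer cycles and $\beta=N-K+\theta$.
\end{corollary}
\begin{IEEEproof}
Write $\theta=2-M'+n/k$ with integers $2\leq M'\leq M$ and $1\leq n\leq k$. Let $G$ have $n$ vertices and no arcs, so that $\beta(G)=n$. By Theorem~\ref{th:main}, $D(G,k,M')$ has the required value of $\beta-(N-K)$. It remains to add outer cycles, one at a time, without changing this value.

Given the current structure $D$, add inner vertices $a,a'$ and non-inner vertices $u,u'$, with arcs $a\leftrightarrow a'$, $u\leftrightarrow u'$, $a\to u$, and $a'\to u'$. Add arcs from all old inner vertices to $a$ and $a'$, from $u'$ to one old inner vertex, and from $u$ to all the other old inner vertices. The result $D^+$ is a $\GIC$ structure with one more outer cycle. It is of Case~2, with $\{a,a'\}$ as a new member of the split, and $N-K$ has grown by two.

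Sending $x_a+x_{a'}$ and $x_u+x_{u'}$ shows that $\beta(D^+)\leq\beta(D)+2$. Conversely, take a code $W$ of rate $\ell$ for $D^+$, with independent uniform messages, and put $\Phi=(W,x_{a'},x_u)$. Then $\Phi$ determines $x_a$, and $(\Phi,x_{V(D)})$ determines $x_{u'}$. So $H(x_{V(D)}\mid\Phi)\geq t\,(|V(D)|+2-\ell)$. Each old message is a function of $\Phi$ and its side information in $D$. Lemma~\ref{le:extract}, with $d=d_v=t$, gives $\beta(D)\leq\ell-2$. Thus $\beta(D^+)=\beta(D)+2$.
\end{IEEEproof}

\subsection{Optimality is undecidable with two outer cycles}
By \cite[Theorem~9]{undec}, the following problem is complete for the recursively enumerable sets: given a digraph $G$ and a positive integer $k$, decide whether $\beta(G)<k$. The next corollary is our only use of that preprint.

\begin{corollary}\label{co:undec}
No algorithm decides whether a given $\GIC$ structure has $\beta=N-K+1$. This holds even for structures of Case~2 with two disjoint outer cycles, both of length two.
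\end{corollary}
\begin{IEEEproof}
The structure $D(G,k,2)$ is computable from $G$ and $k$. By \eqref{eq:main}, its rate is $N-K+1$ if and only if $\beta(G)\geq k$.
\end{IEEEproof}

The number two is best possible. With at most one outer cycle, $\beta=N-K+1$ always holds, by Case~1 and \eqref{eq:window}; see also \cite{vaddi1}.

\section{Comparison with Existing Techniques}
\subsection{The optimal rate can lie strictly between the known bounds}
Let $G$ be a single vertex, and let $M=2$ and $k\geq2$. Then $N=16k+22$, $K=8k+16$, and
\[
\MAIS(D)=8k+6,\qquad\beta(D)=8k+6+1/k.
\]
A scalar linear code has integer length, so it needs at least $8k+7$ symbols. This applies to the codes of \cite{gicc,bharadwaj2,vaddi1,sasi,oic}. The two-stage scheme attains $\beta(D)$ with XOR operations on $k$-bit messages. No shorter messages will do, since $t\beta_t(D)$ is an integer.

If instead $G$ has $k$ vertices and no arcs, then $\beta(D)=N-K+1=\MAIS(D)+1$. Here the $\GICC$ scheme is optimal, and the $\MAIS$ bound falls short by a whole symbol.

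\subsection{Linear codes can be suboptimal on a $\GIC$ structure}
Sharififar, Sadeghi, and Aboutorab \cite{nonlinear} gave a digraph $G_0$ on $36$ vertices for which every linear code, over any finite field and for any message length, has rate greater than $\beta(G_0)$.

\begin{corollary}
The structure $D=D(G_0,37,2)$ has two outer cycles, and every linear code for it has rate greater than $\beta(D)$.
\end{corollary}
\begin{IEEEproof}
Since $\beta(G_0)\leq36$, we have $\beta(D)=N-K+\beta(G_0)/37$. By Proposition~\ref{pr:converse}, a linear code of at most this rate would give a linear code for $G_0$ of rate at most $\beta(G_0)$.
\end{IEEEproof}

In particular, the fractional and extended schemes of \cite{journal}, which are linear, do not attain the optimal rate of this structure.

\section{Conclusion}
We expressed the optimal broadcast rate of $D(G,k,M)$ exactly in terms of that of $G$, both over all codes and over linear codes on each finite field. Already with two outer cycles, these structures reproduce the rate of an arbitrary digraph up to a known affine map. Sufficient conditions for optimality, such as Theorem~\ref{th:split}, can still be sought. By Corollary~\ref{co:undec}, no decidable condition is both necessary and sufficient.

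\appendices
\section{Proof of Lemma~\ref{le:extract}}\label{ap:extract}
Put $H_0=H(\xi\mid\Phi)$, fix $\eta>0$, and take $r$ independent copies $(\xi^r,\Phi^r)$ of $(\xi,\Phi)$. By the weak law of large numbers, for large $r$ the inequalities
\begin{align*}
\Pr(\xi^r\mid\Phi^r)&\leq2^{-r(H_0-\eta)},\\
\Pr(\xi_v^r\mid\Phi^r)&\geq2^{-r(d_v+\eta)}\qquad(v\in[n])
\end{align*}
hold together with probability at least $1/2$. Fix a value of $\Phi^r$ under which their conditional probability is at least $1/2$. Let $T$ be the set of values of $\xi^r$ that have positive conditional probability and satisfy them.

Then $|T|\geq2^{r(H_0-\eta)-1}$, and coordinate $v$ takes at most $2^{t_v}$ values on $T$, where $t_v=\lceil r(d_v+\eta)\rceil$. Relabel each coordinate injectively, so that $T\subseteq\Gamma=\prod_v\{0,1\}^{t_v}$. On $T$, coordinate $v$ is determined by the coordinates in $N_G^+(v)$. The same is true on every translate of $T$.

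Let $J=\lceil(1+\ln|\Gamma|)\,|\Gamma|/|T|\rceil$. A given point of $\Gamma$ is missed by $J$ independent uniform translates with probability less than $1/|\Gamma|$. So some $J$ translates cover $\Gamma$. The sender pads $\lfloor rd\rfloor$-bit messages with zeros to obtain a point of $\Gamma$, and sends the index of a translate containing it. Every receiver can decode. The number of bits sent is at most
\[
r\Bigl(\sum_vd_v-H_0+(n+1)\eta\Bigr)+O(\log r).
\]
Divide by $\lfloor rd\rfloor$, let $r\to\infty$, and then let $\eta\to0$. This proves \eqref{eq:extract}.

In the linear case, let $T$ be the set of values of $\xi$ when $\Phi=0$. It is a subspace of dimension $H_0$, and its projection on coordinate $v$ has dimension $H(\xi_v\mid\Phi)\leq d_v$. Embed that projection linearly in $\FF^{d_v}$. Pad messages in $\FF^d$ with zeros, and send their coset modulo $T$. This is a linear code with $\sum_vd_v-H_0$ symbols, and it is decodable as before.\hfill$\blacksquare$

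\section{Proof of Proposition~\ref{pr:converse}}\label{ap:converse}
We condition on the broadcast, as in the guessing-game view of index coding \cite{riis}. Adding entropy inequalities along a chain is an idea from the alignment bounds of \cite{bkl,maleki}. Here we add up the uncertainty that the relays of a chain leave unresolved. A rate below $N-K+3-M$ forces this sum to be positive on every chain, and the layers then yield a code for $G$.

\subsection{Notation}
Let $W$ be the given code, for independent uniform messages of length $t$. For vertex sets $X$ and $X'$, define
\[
h(X\mid X')=\tfrac1t\,H(x_X\mid x_{X'},W,x_{u_1},\dots,x_{u_M}),
\]
and $h(X)=h(X\mid\emptyset)$. For a linear code, take entropies to base $|\FF|$. Say that $X'$ \emph{determines} $X$ if $h(X\mid X')=0$. We have $h(X)\leq|X|$, each vertex is determined by its out-neighborhood, and each $u_c$ is determined by the empty set.

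The set $\VI$ determines all relays and all $u_c'$. Therefore
\begin{equation}\label{eq:total}
\begin{split}
h(\VI)&\geq N-(N-K+2-M+\varepsilon)-M\\
&=K-2-\varepsilon.
\end{split}
\end{equation}
For $j\in[2k]$, put
\[
e_j^\alpha=h(y_j^\alpha\mid\rho_j^\alpha,y_{j+1}^\alpha).
\]
Since $y_j^\alpha$ and $y_{j+1}^\alpha$ determine $\rho_j^\alpha$, the chain rule gives
\begin{equation}\label{eq:relay}
h(\rho_j^\alpha\mid y_{j+1}^\alpha)+e_j^\alpha=h(y_j^\alpha\mid y_{j+1}^\alpha)\leq1.
\end{equation}
Choose $\alpha^*$ to minimize $\sum_je_j^\alpha$ over the chains of both sides, and put
\[
\delta=\min\Bigl\{1,\sum_{j=1}^{2k}e_j^{\alpha^*}\Bigr\}.
\]
Let $s$ be the side \emph{opposite} to that of $\alpha^*$. From now on $L_j,z_j,\kappa_j,\lambda_j$ refer to side $s$.

\subsection{A bound for two consecutive layers}
For $j\in[2k]$, let $Y_j=\{y_j^{s,v}:v\in[n]\}$ and $R_j=\{\rho_j^{s,v}:v\in[n]\}$, and put
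\[
O_j=\begin{cases}
\VI\setminus L_j,&j\text{ odd},\\
\bigl(\VI\setminus(L_{j-1}\cup L_j)\bigr)\cup\{\lambda_{j-1}\},&j\text{ even}.
\end{cases}
\]
All out-neighbors of $z_j$ lie in $O_j\cup R_j$. Indeed, $z_j$ reaches $Y_j$ through $R_j$, and for even $j$ it reaches $L_{j-1}$ through $\lambda_{j-1}$. So $O_j\cup R_j$ determines $z_j$. Similarly, the only out-neighbors of $y_j^{s,v}$ outside $O_j\cup R_j$ are $z_j$ and the $y_j^{s,v'}$ with $v'\in N_G^+(v)$. Hence
\begin{equation}\label{eq:decode}
h\bigl(y_j^{s,v}\mid O_j\cup R_j\cup\{y_j^{s,v'}:v'\in N_G^+(v)\}\bigr)=0.
\end{equation}
Since $y_{j+1}^{s,v}\in O_j$, we also have
\begin{equation}\label{eq:marginal}
h(y_j^{s,v}\mid O_j\cup R_j)\leq e_j^{s,v}.
\end{equation}
Define
\[
\gamma_j=\sum_ve_j^{s,v}-h(Y_j\mid O_j\cup R_j).
\]
By \eqref{eq:marginal}, $\gamma_j\geq0$. As $O_j\cup R_j$ determines $z_j$, \eqref{eq:relay} gives
\begin{align*}
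h(L_j\mid O_j)&\leq h(R_j\mid O_j)+h(Y_j\mid O_j\cup R_j)\\
&\leq\sum_v(1-e_j^{s,v})+h(Y_j\mid O_j\cup R_j)\\
&=n-\gamma_j.
\end{align*}

Now fix an odd $j\in[2k]$, and let $\Lambda=L_j\cup L_{j+1}$, so that $|\Lambda|=2n+2$. Reveal $\lambda_j$, then $L_{j+1}$, then $L_j$. This gives
\begin{align}
h(\Lambda\mid\VI\setminus\Lambda)&\leq1+h(L_{j+1}\mid O_{j+1})+h(L_j\mid O_j)\nonumber\\
&\leq|\Lambda|-1-\gamma_j-\gamma_{j+1}.\label{eq:layers}
\end{align}

\subsection{A bound for the chain}
Keep $j$ and $\Lambda$ fixed. Let $U=U^{\alpha^*}$, and drop the superscript $\alpha^*$ from its vertices and relays. The sets $U$ and $\Lambda$ are disjoint. Put
\[
\Omega=\bigl(\VI\setminus(U\cup\Lambda)\bigr)\cup\{\kappa_j\}.
\]
The set $\Omega$ determines every relay $\kappa_{j'}$ of side $s$, because it contains $\kappa_j$ and all out-neighbors of the others.

The terminals of $U$ reach $\Lambda$ through $\kappa_j$, so they have no arc into $\Lambda$. Apart from vertices determined by $\Omega$ and the relays $\rho_0,\dots,\rho_{2k}$, their out-neighbors are as follows:
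\begin{center}
\begin{tabular}{c|cccc}
terminal&$p$&$q$&$y_0$&$y_{2k+1}$\\ \hline
out-neighbors&none&$p$&$p,q$&$p,q,y_0$
\end{tabular}
\end{center}
The two outer cycles enter here. The P-paths from $p$ to $q$ and from $y_0$ to $y_{2k+1}$ pass through $u_1$ and $u_2$, respectively, so neither pair is joined by an arc in that direction.

Consequently, $\Omega$ and the $2k+1$ relays $\rho_i$ determine $p,q,y_0,y_{2k+1}$, in this order. Revealing $y_{2k},y_{2k-1},\dots,y_1$ in turn, we get
\[
h(U\mid\Omega)\leq2k+1+\sum_{i=1}^{2k}e_i^{\alpha^*}.
\]
Also, $\Omega$ and $y_0,\dots,y_{2k+1}$ determine these relays, and hence $p$ and $q$. So $h(U\mid\Omega)\leq2k+2$. Since $|U|=2k+4$, the two bounds combine to give
\begin{equation}\label{eq:chain}
h(U\mid\Omega)\leq|U|-3+\delta.
\end{equation}

\subsection{Obtaining a code for $G$}
We have $h(\Omega)\leq K-|U|-|\Lambda|+1$. By \eqref{eq:layers} and \eqref{eq:chain},
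\begin{align*}
h(\VI)&\leq h(\Omega)+h(U\mid\Omega)+h(\Lambda\mid\VI\setminus\Lambda)\\
&\leq K-3+\delta-\gamma_j-\gamma_{j+1}.
\end{align*}
Comparison with \eqref{eq:total} shows that, for every odd $j\in[2k]$,
\[
0\leq\gamma_j+\gamma_{j+1}\leq\varepsilon+\delta-1\leq\varepsilon\delta.
\]
The last step uses $(1-\varepsilon)(1-\delta)\geq0$. It follows that
\begin{equation}\label{eq:sum}
\delta\geq1-\varepsilon>0,\qquad\sum_{j=1}^{2k}\gamma_j\leq k\varepsilon\delta.
\end{equation}

Take $2k$ independent copies of all the messages and the broadcast, indexed by $j\in[2k]$. Let $\xi_v$ be the tuple whose $j$th entry is the message of $y_j^{s,v}$ in copy $j$. Let $\Phi$ be the tuple whose $j$th entry is $(W,x_{u_1},\dots,x_{u_M},x_{O_j\cup R_j})$ in copy $j$. By \eqref{eq:decode}, $\xi_v$ is a function of $\Phi$ and $(\xi_{v'})_{v'\in N_G^+(v)}$.

Put $d=t\delta$ and $d_v=t\sum_je_j^{s,v}$. The choice of $\alpha^*$ gives $d_v\geq d$, and \eqref{eq:marginal} gives $d_v\geq H(\xi_v\mid\Phi)$. By the independence of the copies and \eqref{eq:sum},
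\[
\sum_vd_v-H(\xi\mid\Phi)=t\sum_{j=1}^{2k}\gamma_j\leq k\varepsilon d.
\]
Lemma~\ref{le:extract} now gives $\beta(G)\leq k\varepsilon$.

If $W$ is linear over $\FF$, then $\xi$ and $\Phi$ are linear functions of a uniform vector. Every value of $t\,h(\cdot\mid\cdot)$ is then an integer, and so are $d$ and the $d_v$. The linear part of Lemma~\ref{le:extract} gives a linear code for $G$ of rate at most $k\varepsilon$.\hfill$\blacksquare$

\end{document}
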